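# Transfer Learning That Harms No Design Point: Optimal Gains in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning in fixed-design linear regression when the source lies within a known Fisher–Rao distance of the target. Existing guarantees against negative transfer concern the error summed over the $n$ target design points. At a single point, the minimax interpolation estimator can inflate the error by a factor proportional to the dimension $d$. We ask how much can be gained if no design point may be made worse. We construct a nonlinear estimator with this property and prove that its gain is the best that the two Gram matrices can guarantee. The bounds match up to a universal constant if $n\ge d^2$ or the source is distant, and up to a factor $\log d$ otherwise. In contrast to the unconstrained problem, affine estimators are polynomially suboptimal. We also characterize the trade-off between total gain and tolerated individual harm, and find its exact constant in an asymptotic regime.

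## 1 INTRODUCTION

A regression model is usually consulted one prediction at a time. When data from an established market are used to forecast demand in a new one, each store in the new market receives its own forecast. A smaller total error is of no use to a store whose forecast has become much worse.

Zhang, Blanchet, Ghosh and Squillante (2022) showed that, given a bound on the Fisher–Rao distance between source and target, the minimax total error is governed by the generalized eigenvalues of the two Gram matrices. Their interpolation estimator is optimal up to a constant, and its total error never exceeds that of target-only least squares. Our goal is to determine what remains of this benefit when negative transfer is forbidden *at every target design point*. Our contributions are as follows.

(*i*) We give an estimator, computed by one quadratic program, whose mean squared error at each design point is at most $1+\rho$ times that of least squares. Any tolerance $\rho\ge0$ is allowed, including zero.

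(*ii*) We prove a matching finite-sample converse over all estimators. It involves the entire spectrum and holds uniformly in the tolerance.

(*iii*) We identify the individual harm that must be accepted to keep the unconstrained minimax rate, and we obtain an exact asymptotic frontier between harm and gain.

For example, let the generalized eigenvalues be equal and of order one, and let the squared distance be of order $d$. Unconstrained transfer reduces the total risk by order $d$. An affine estimator that harms no point reduces it by $O(1)$. The best reduction that can be guaranteed without harm has order $1+\sqrt{d/\log(en/d)}$.

Guarantees against negative transfer go back to Green and Strawderman (1991) and Chen, Owen and Shi (2015); see Wang and Lin (2026) for a recent general method. Minimax and adaptation results include Lei, Hu and Lee (2021) and Chakraborty and Maity (2026). These works control one aggregate loss. Bickel (1984) and Armstrong, Kline and Sun (2024) limit the worst-case harm for a scalar estimand, whereas we impose $n$ such constraints at once.

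The closest work is that of Efron and Morris (1971, 1972). They observed that shrinkage can badly damage single coordinates and proposed limiting the translation of each one. We borrow that idea. Their rules protect $d$ orthogonal coordinates and accept some harm. We protect an arbitrary overcomplete family, allow zero harm, and prove optimality among all estimators. At the other extreme, Theobald (1974) showed that mild ridge shrinkage improves *every* linear functional of a bounded parameter; see also De Luca and Magnus (2021). The linear part of our estimator is of this kind.

Our approach starts from a differential inequality, which confines the bias of any harmless estimator to a polytope cut out by the design points. For the converse, we choose design points that make this polytope small in directions where a shift is hard to detect. For the estimator, we project a correction onto a similar polytope. The projection is a monotone map, so it can harm a point only through its squared size. A small linear correction pays for that harm.

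Section 2 presents the framework and the main bounds. Section 3 treats arbitrary designs and exact constants. The supplement contains all proofs.

## 2 LINEAR REGRESSION MODELS

### 2.1 Mathematical Framework

We observe independent responses
$$\mathbf Y\sim\mathcal N(\mathbf X\theta_S,\sigma_S^2I),\qquad \mathbf V\sim\mathcal N(\mathbf W\theta_T,\sigma_T^2I).$$
The target design $\mathbf W$ has rows $w_1^\top,\dots,w_n^\top$, with $w_j\in\mathbb R^d$. The variances are known and positive, and we rescale so that $\sigma_T=1$. The uncertainty set is $\{|\mathbf W(\theta_S-\theta_T)|\le U\}$ for a known $U>0$, and the loss is $|\mathbf W(\hat\theta-\theta_T)|^2$. Throughout, $|\cdot|$ is the Euclidean norm and $C,c_0$ are positive universal constants.

**Assumption 2.1.** Both Gram matrices are positive-definite.

This assumption is in force throughout. Following Zhang et al. (2022), choose $E$ with
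$$E^\top\mathbf W^\top\mathbf WE=I,\qquad E^\top\mathbf X^\top\mathbf XE=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d.$$
Write $\theta=E\beta$ and $c_j=E^\top w_j$, so that $\sum_jc_jc_j^\top=I$. The loss becomes $|\hat\beta-\beta_T|^2$, and $\delta=\beta_S-\beta_T$ satisfies $|\delta|\le U$. The least squares estimates satisfy $\hat\beta_T\sim\mathcal N(\beta_T,I)$ and
$$Z=\hat\beta_S-\hat\beta_T\sim\mathcal N(\delta,S),\qquad S=\mathrm{diag}(s_i),\qquad s_i=1+\sigma_S^2/\lambda_i.$$

Let $\nu$ solve $\sum_i(\nu-s_i)_+=U^2$, and put
$$t_i=\frac1{\max\{s_i,\nu\}},\qquad m_i=\frac{t_i}{1+U^2t_i},\qquad T=\mathrm{diag}(t_i),\qquad M=\mathrm{diag}(m_i).$$
The interpolation estimator of Zhang et al. is $\hat\beta_T+TZ$. Their Theorem 2.1 shows that its worst-case risk is $B=d-\sum_it_i$.

We call an estimator **$\rho$-safe** if, throughout the uncertainty set,
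$$\mathbb E\big(w_j^\top(\hat\theta-\theta_T)\big)^2\le(1+\rho)|c_j|^2,\qquad j=1,\dots,n.$$
Here $|c_j|^2$ is the error of target-only least squares at $w_j$. The **gain** of an estimator is $d$ minus its worst-case risk. Let $G_\rho(\mathbf W)$ be the supremum of the gain over all $\rho$-safe estimators, possibly randomized.

Our bounds are expressed through
$$\Psi_\rho(k)=\sum_{i=1}^d\tau_i,\qquad \tau_i=\min\Big\{t_i,\ \sqrt{(m_i+\rho)(m_i+t_i/k)}\Big\},\qquad k\ge1.$$
They match up to a constant under the following condition.

**Assumption 2.2.** Either $n\ge d^2$ or $U^2\ge ds_d$.

#### 2.1.1 Upper Bound on the Risk

Define $L=\mathrm{diag}(l_i)$ and $A=\mathrm{diag}(a_i)$ by
$$l_i=\min\big\{t_i,\sqrt{m_i(m_i+\rho)}\big\},\qquad a_i=\tfrac1{80}\min\big\{t_i,\sqrt{t_i(m_i+\rho)/k}\big\}.$$
Let $F(x)$ be the projection of $Ax$, in the norm $\|y\|=(y^\top A^{-1}y)^{1/2}$, onto the polytope
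$$P=\{y:(c_j^\top y)^2\le c_j^\top(M+\rho I)c_j\ \text{ for all }j\}.$$
With $\zeta\sim\mathcal N(0,16T^{-1}-S)$ drawn independently of the data, our estimator is
$$\hat\beta=\hat\beta_T+\tfrac12LZ+\tfrac12F(Z+\zeta).\tag{1}$$
By Jensen's inequality, averaging over $\zeta$ gives a nonrandomized estimator with the same guarantees.

**Theorem 2.1.** *For every design and every $\rho\ge0$, the estimator (1) with $k=\log(en)$ is $\rho$-safe and has gain at least $\Psi_\rho(k)/320$. Under Assumption 2.2, the same holds with $k=\log(en/d)$.*

*Sketch of Proof:* At $c_j$, the correction $F$ adds at most $c_j^\top(M+\rho I)c_j$ to the error, while $LZ$ removes at least $c_j^\top(M-\rho I)c_j$. The added noise prevents any admissible $\delta$ from erasing the total gain of $F$. □

#### 2.1.2 Lower Bound on the Risk

**Theorem 2.2.** *Under Assumption 2.2, for every $\rho\ge0$ there is an $n\times d$ design $\mathbf W'$ with $\mathbf W'^\top\mathbf W'=\mathbf W^\top\mathbf W$ such that*
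$$G_\rho(\mathbf W')\le C\,\Psi_\rho\big(\log(en/d)\big).$$

*Sketch of Proof:* The gain is at most twice the average divergence of the bias, and safety bounds the bias along each $c_j$. We express the divergence through these bounded quantities, using nets on the leading coordinates and a random codebook on the others. □

Under Assumption 2.2, the best gain that the Gram matrices can guarantee with no harm at all therefore obeys
$$\inf_{\mathbf W'^\top\mathbf W'=\mathbf W^\top\mathbf W}G_0(\mathbf W')\ \asymp\ \sum_{i=1}^d\left(m_i+\sqrt{\frac{m_i\,t_i}{\log(en/d)}}\right).\tag{2}$$
Direction $i$ contributes $t_i$ to the unconstrained gain. As shown below, it contributes about $m_i$ to the harmless affine gain. Formula (2) involves the geometric mean of the two.

**Remark 2.1.** For distant sources, typical designs are least favorable. Suppose $Cd\le n\le e^d$ and the rows of $\mathbf W$ are i.i.d. nondegenerate centered Gaussian vectors. With probability at least $1-Ce^{-c_0d}$, the bound of Theorem 2.2 holds for $\mathbf W$ itself whenever $U^2\ge ds_d$.

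### 2.2 Comparison with Basic Approaches

**Proposition 2.1.**

1. *The interpolation estimator is $U^2$-safe. If all $s_i=s$ and $U^2=ds$, its worst-case error at each design point is $1+(d-3)/(4s)$ times that of least squares.*
2. *Every $\rho$-safe affine estimator has gain at most $4\mu+2\sqrt{\rho d\mu}$, where $\mu=\sum_i(s_i+U^2)^{-1}\le2\sum_im_i$.*
3. *For $\kappa\ge2$, let $\Pi_\kappa$ be the Euclidean projection onto $Q_\kappa=\{y:|c_j^\top y|\le\kappa|c_j|\text{ for all }j\}$. Then $\hat\beta_T+\Pi_\kappa(TZ)$ is $\rho$-safe with $1+\rho=(1+\kappa)^2$, and its risk is at most $(\sqrt B+\sqrt{8n}\,e^{-\kappa^2/4})^2$.*

In the setting of part 1, the interpolation estimator gains $d/(2s)$ and harmless affine estimators gain at most $4/s$. Formula (2) has order $(1+\sqrt{d/\log(en/d)})/s$. Affine estimators thus lose a factor of order $\sqrt d$ when $n\asymp d$.

We can also identify the harm needed to retain the unconstrained rate $B$.

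**Corollary 2.1.** *Let $U\ge1$ and $n\ge d^2$, and put $\rho^\star=\min\{U^2,\log(en)\}$. On every design, some $C\rho^\star$-safe estimator has risk at most $2B$. If $1+\rho\le c_0\rho^\star$, then on some design with the same Gram matrix every $\rho$-safe estimator has worst-case risk at least $d/2$.*

## 3 ARBITRARY DESIGNS AND EXACT CONSTANTS

Theorem 2.2 concerns a least favorable design. The next bound applies to every design and does not need Assumption 2.2. Put $\omega=\sqrt\rho+4/U$.

**Theorem 3.1.** *For every design,*
$$G_\rho(\mathbf W)\le C\sum_{j=1}^n\min\Big\{c_j^\top Tc_j,\ \omega|c_j|\sqrt{c_j^\top Tc_j\,\log(ed)}\Big\}.$$
*In particular, with $k=\log(en)$,*
$$G_\rho(\mathbf W)\le C\,(s_d/s_1)\sqrt{k\log(ed)}\;\Psi_\rho(k).$$
*The factor $s_d/s_1$ can be omitted if every $c_j$ is parallel to a coordinate axis.*

When $s_d/s_1$ is bounded, the estimator (1) is therefore optimal on every design up to logarithmic factors. When Assumption 2.2 fails, we have $n<d^2$, and the last assertion determines the least favorable gain within a factor $C\log(ed)$. We have not determined its exact order in that range.

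For a nearby source and many design points, the trade-off has an exact limit.

**Theorem 3.2.** *Fix $s>1$ and $\alpha>0$, and let all $s_i=s$. Suppose that $d\to\infty$ with $\log d=o(\log n)$, $\log n=o(U^2)$ and $U^2=o(d)$. For $\rho=2\alpha(\log n)/s$,*
$$\frac sd\ \inf_{\mathbf W'^\top\mathbf W'=\mathbf W^\top\mathbf W}G_\rho(\mathbf W')\ \longrightarrow\ 1-(1-\sqrt\alpha)_+^2 .$$

Here $d/s$ is asymptotically the gain of the interpolation estimator. Keeping all of it requires tolerance $2(\log n)/s$. A quarter of that tolerance keeps three quarters of the gain.

## SUPPLEMENT: PROOFS

### A.1 Preliminaries

Since $t_1=1/\nu$, $U^2\le d\nu$ and $1/t_i\le s_i+U^2$, we have
$$U^2t_i\le d,\qquad \frac{t_i}{d+1}\le m_i\le t_i,\qquad \frac12\le m_i(s_i+U^2)\le1.\tag{3}$$
The difference $1/t_i-s_i=(\nu-s_i)_+$ vanishes unless $t_i=t_1$. Hence, if $x_i\ge0$ is a nondecreasing function of $t_i$ and $|\delta|\le U$,
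$$\sum_ix_i\delta_i^2\le x_1U^2=\sum_ix_i(1/t_i-s_i)\le\nu\sum_ix_i.\tag{4}$$

Consider $\hat\beta=\hat\beta_T+g$, where $g$ is a square-integrable function of $Z$ and possibly of independent noise. Its bias $b(\delta)=\mathbb E_\delta g$ is smooth, with directional derivative
$$\partial_cb=\mathbb E_\delta[c^\top S^{-1}(Z-\delta)\,g].$$
Because $\mathbb E[\hat\beta_T-\beta_T\mid Z]=-S^{-1}(Z-\delta)$, the improvement in direction $c$ is
$$\Delta_c:=|c|^2-\mathbb E\big(c^\top(\hat\beta-\beta_T)\big)^2=2c^\top\partial_cb-\mathbb E_\delta(c^\top g)^2.\tag{5}$$
This is concave in $g$. Safety means $\Delta_{c_j}\ge-\rho|c_j|^2$. The total improvement is
$$\sum_j\Delta_{c_j}=\sum_i\Delta_{e_i}=2\,\mathrm{div}\,b-\mathbb E_\delta|g|^2,$$
where the $e_i$ are the coordinate vectors.

**Lemma A.1.** *Let $Q$ be an intersection of $n$ symmetric slabs of half-width at least $\kappa\ge2$, and let $\xi_0\sim\mathcal N(0,I)$. Then $\mathbb E\,\mathrm{dist}(\xi_0,Q)^2\le8ne^{-\kappa^2/2}$.*

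*Proof.* By Šidák (1967), the Gaussian measure of $Q$ is at least the product of the measures of the slabs. So it is at least $(1-2e^{-\kappa^2/2})^n\ge\exp(-4ne^{-\kappa^2/2})$. Talagrand's (1996) inequality $W_2^2\le2\,\mathrm{KL}$, applied to the Gaussian law conditioned on $Q$, gives $\mathbb E\,\mathrm{dist}(\xi_0,Q)^2\le-2\log\mathbb P(\xi_0\in Q)$. □

This argument is familiar from discrepancy theory (Rothvoss, 2017). The next lemma combines Hunt–Stein averaging with the differential inequality method of Hodges and Lehmann (1951).

**Lemma A.2.** *For every $\rho$-safe estimator, there is a $\rho$-safe estimator $\hat\beta_T+g(Z)$ with at least the same gain. Its bias satisfies*
$$|c_j^\top b(\delta)|\le\omega|c_j|\qquad\text{for all }j\text{ and all }|\delta|\le U/2.\tag{6}$$

*Proof.* By sufficiency and Jensen's inequality, we may take $\hat\beta=\hat\beta_T+f(\hat\beta_T,Z)$. A common shift of $\beta_S$ and $\beta_T$ preserves the uncertainty set. Hence every translate $f(v+a,z)$ satisfies the same risk bounds, and so does its average $f_h$ over $a\in[-h,h]^d$.

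The translates are uniformly bounded in $L^2$ of the law at $\beta_S=\beta_T=0$. So $f_h$ has a weak subsequential limit $g$ as $h\to\infty$. For fixed $a$, the norm of $f_h(\cdot+a,\cdot)-f_h$ is $O(1/h)$, so $g$ depends only on $z$. Each risk integral, restricted to a compact set, is weakly lower semicontinuous. By monotone convergence, $g$ satisfies the same risk bounds.

Now let $c=c_j/|c_j|$ and $\phi(x)=c^\top b(\delta+xc)$ for $|x|\le U/2$. Equation (5) gives $2\phi'\ge\phi^2-\rho$. If $y=\phi-\sqrt\rho$ is positive at $0$, it stays positive on $[0,U/2]$ and satisfies $(1/y)'\le-1/2$ there. This forces $y(0)\le4/U$. Applying the same argument to $-\phi(-x)$ proves (6). □

**A prior.** Let $H=\{1,\dots,d\}$ if $U^2\ge ds_d$, and let $H=\{i:s_i\le\nu/2\}$ otherwise. In the first case $\nu\ge s_d$ and $d\nu=U^2+\sum_is_i\le2U^2$. In both cases,
$$t_i=1/\nu\ \text{ on }H,\qquad |H|\nu\le2U^2,\qquad 1/s_i\le2t_i\ \text{ off }H.$$

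The cosine law of radius $r$ has density $r^{-1}\cos^2(\pi x/2r)$ on $[-r,r]$ (Bickel, 1981). Its negative logarithmic derivative $\psi$ satisfies $\mathbb Ef'=\mathbb E\psi f$ for smooth $f$, and $\mathbb E\psi^2=\pi^2/r^2$.

Give the coordinates $\delta_i$, $i\in H$, independent cosine laws with $r^2=U^2/(8|H|)\ge\nu/16$. Then $|\delta_H|^2\le U^2/8$. The other coordinates are independent of these, and are zero unless stated otherwise.

Write $c=c_H+c'$, with $c'$ supported off $H$. Averaging over the prior,
$$\mathbb E\,c^\top\partial_cb=\mathbb E\big[\big(c_H^\top\psi+c'^\top S^{-1}(Z-\delta)\big)\,c^\top g\big].$$
The inequality $2xy-y^2\le x^2$ now yields
$$\mathbb E\Delta_c\le\pi^2|c_H|^2/r^2+c'^\top S^{-1}c'\le16\pi^2\,c^\top Tc.\tag{7}$$

**The constrained coordinates.** Let $J$ be the set of $i$ with $U^2t_i\ge1/2$ and $\tau_i<t_i$. On $J$ we have $m_i\ge1/(3U^2)$. Off $J$, either $\tau_i=t_i$ or $\tau_i\ge m_i\ge2t_i/3$. Thus
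$$\omega\big(1/U+\sqrt{t_i/k}\big)\le14\tau_i\quad(i\in J),\qquad t_i\le\tfrac32\tau_i\quad(i\notin J).\tag{8}$$

**Building designs.** Any $n-d$ or fewer directions can be placed among the $c_j$ without changing the Gram matrix. Scale them so that their outer products sum to at most $I$, and add at most $d$ vectors to make the sum equal to $I$. Split a vector into equal parallel pieces to reach exactly $n$ vectors, and set $w_j'=E^{-\top}c_j$.

### A.2 Proof of Theorem 2.1

We apply (5) to the two corrections separately and then use concavity.

*The correction $LZ$.* We have $m_i\le l_i\le t_i$. By (3),
$$\Delta_c\ge\sum_i(c^\top e_i)^2\big(2l_i-l_i^2(s_i+U^2)\big)\ge c^\top(M-\rho I)c.$$
By (4) with $x_i=l_i^2$, the total improvement is at least $\sum_i(2l_i-l_i^2/t_i)\ge\mathrm{tr}L$.

*Safety.* The point $F(x)$ maximizes $x^\top y-\frac12y^\top A^{-1}y$ over $P$. Comparing the maximizers at $x$ and $x'$ gives
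$$(F(x)-F(x'))^\top(x-x')\ge0.$$
The bias of $F(Z+\zeta)$ inherits this monotonicity, so $c^\top\partial_cb\ge0$. Since $F$ takes values in $P$, this correction has $\Delta_{c_j}\ge-c_j^\top(M+\rho I)c_j$. The average of the two corrections therefore has $\Delta_{c_j}\ge-\rho|c_j|^2$.

*The projection rarely matters at $\delta=0$.* Write $Z+\zeta=\delta+\xi$, where $\xi\sim\mathcal N(0,16T^{-1})$. We claim that
$$\mathbb E\|F(\xi)-A\xi\|^2\le\nu\,\mathrm{tr}A.\tag{9}$$
The definition of $A$ gives $\mathrm{Var}(c_j^\top A\xi)\le c_j^\top(M+\rho I)c_j/(400k)$.

Suppose first that $n\le e^{2k}$. This covers $k=\log(en)$, and also $k=\log(en/d)$ with $n\ge d^2$. We have $0\in P$, $\mathbb E\,\xi^\top A\xi\le d/5$ and $\mathbb P(A\xi\notin P)\le2ne^{-200k}$. By Cauchy–Schwarz and $d\le n$, the left side of (9) is at most
$$\mathbb E\big[\xi^\top A\xi\,\mathbf 1\{A\xi\notin P\}\big]\le\sqrt3\,\frac d5\,\sqrt{2n}\,e^{-100k}\le e^{-97k}.$$
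By (3), the right side is at least $a_1/t_1\ge\frac1{80}((d+1)k)^{-1/2}\ge e^{-6k}$.

In the remaining case $U^2\ge ds_d$, so $T=I/\nu$ and $A=aI$. Lemma A.1 bounds the left side of (9) by $16a\nu\cdot8ne^{-200k}$. This is at most $a\nu d$ because $n\le de^k$. Thus (9) holds in both cases.

*The gain.* Put $R=F(\delta+\xi)-A\xi$. Projections are nonexpansive, so (4) gives
$$\|F(\delta+\xi)-F(\xi)\|^2\le\delta^\top A\delta\le\nu\,\mathrm{tr}A.$$
Together with (9), this gives $\mathbb E\|R\|^2\le4\nu\,\mathrm{tr}A$. Using $t_i\le1/\nu$ and $a_i\le t_i/80$, we obtain
$$\mathrm{div}\,b=\tfrac1{16}\mathbb E\,\xi^\top T(A\xi+R)\ge\mathrm{tr}A-\sqrt{\mathrm{tr}(AT)/16}\,\sqrt{4\nu\,\mathrm{tr}A}\ge\tfrac12\mathrm{tr}A,$$
$$\mathbb E|F(\delta+\xi)|^2\le32\sum_ia_i^2/t_i+8a_1\nu\,\mathrm{tr}A\le\tfrac12\mathrm{tr}A.$$
The total improvement of $F$ is thus at least $\frac12\mathrm{tr}A$. The gain of (1) is at least $\frac12\mathrm{tr}L+\frac14\mathrm{tr}A$. Since $\tau_i\le l_i+80a_i$, this is at least $\Psi_\rho(k)/320$. □

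### A.3 Proof of Theorem 2.2

Let $k=\log(en/d)$ and $J_0=J\setminus H$. For $i\in J_0$, set
$$v_i=\tfrac18\min\{ks_i,U^2\},\qquad\Lambda=\sum_{i\in J_0}v_i^{-1/2},\qquad r_i^2=v_i^{1/2}/\Lambda.$$
Extend the prior by giving $\zeta=\delta_{J_0}$ independent cosine coordinates with radii $r_i$. Since $\sum r_i^2/v_i=1$,
$$\sum r_i^2\le U^2/8,\qquad\sum r_i^2/s_i\le k/8,\qquad\mathbb E|\psi(\zeta)|^2=\pi^2\Lambda^2.$$
In particular, the prior is supported in $|\delta|\le U/2$.

By Lemma A.2, it suffices to bound $\sum_i\Gamma_i$ for safe estimators $\hat\beta_T+g(Z)$, where $\Gamma_i=\mathbb E\Delta_{e_i}$. For $i\notin J$, (7) and (8) give $\Gamma_i\le C\tau_i$. To control the other coordinates we choose design directions, none of which depends on $g$. Assume for now that $n\ge100d$.

*Coordinates in $J\cap H$.* This set is empty or equal to $H$, because $t_i$ is constant on $H$. Suppose it equals $H$. Let $q=\lfloor\log_5(n/4d)\rfloor$, so that $k\le6q$.

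Partition $H$ into $\lceil|H|/q\rceil$ blocks of size at most $q$. For each block, include a $\frac12$-net of its unit sphere among the design directions. This uses at most $d\,5^q\le n/4$ directions.

By (6), the restriction of $b$ to any block has norm at most $2\omega$. A block of size $q'$ therefore contributes at most $4\pi\omega\sqrt{q'}/r$ to $\sum\Gamma_i$. Summing over the blocks and using (8),
$$\sum_{i\in H}\Gamma_i\le\frac{4\pi\omega}r\Big(\frac{|H|}{\sqrt q}+\sqrt{|H|}\Big)\le C\omega|H|\Big(\sqrt{\frac{t_1}k}+\frac1U\Big)\le C\sum_{i\in H}\tau_i.$$

*Coordinates in $J_0$.* If $J_0$ is nonempty, Assumption 2.2 gives $n\ge d^2$. We use a weighted form of the soft covering argument of Wyner (1975).

Let $p_\zeta$ be the density of $Z$ given $\zeta$, and let $p=\mathbb Ep_\zeta$. With $\zeta'$ an independent copy of $\zeta$, Jensen's inequality gives
$$\int\frac{p_\zeta^2}p\le\mathbb E_{\zeta'}\int\frac{p_\zeta^2}{p_{\zeta'}}=\mathbb E_{\zeta'}\exp\sum_{i\in J_0}\frac{(\zeta_i-\zeta_i')^2}{s_i}\le e^{k/2}.$$
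Draw $N=\lfloor n/2\rfloor$ independent copies $\zeta^j$, and put
$$u=\mathbb E[\psi(\zeta)p_\zeta]-\frac1N\sum_j\psi(\zeta^j)p_{\zeta^j}.$$
A variance computation and Markov's inequality yield a realization with
$$\int\frac{|u|^2}p\le\frac{3\pi^2\Lambda^2e^{k/2}}N,\qquad\frac1N\sum_j|\psi(\zeta^j)|\le3\pi\Lambda.$$
Include the vectors $\psi(\zeta^j)$, extended by zero off $J_0$, among the design directions. The total number of directions is at most $3n/4\le n-d$.

Integration by parts and (6) give
$$\sum_{i\in J_0}\mathbb E\,\partial_ib_i=\frac1N\sum_j\psi(\zeta^j)^\top\mathbb E[b(\delta)\mid\zeta=\zeta^j]+\int u^\top g\le3\pi\omega\Lambda+\int u^\top g.$$
Doubling, subtracting $\int|g_{J_0}|^2p$ and completing the square, we obtain
$$\sum_{i\in J_0}\Gamma_i\le6\pi\omega\Lambda+3\pi^2\Lambda^2e^{k/2}/N.$$
Now $\Lambda\le4\sum_{i\in J_0}(\sqrt{t_i/k}+1/U)$, which is at most $8d^{3/2}/U$ by (3). Since $n\ge d^2$,
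$$\frac{\Lambda e^{k/2}}N\le\frac{24\sqrt e\,d}{U\sqrt n}\le10\,\omega.$$
By (8), $\sum_{J_0}\Gamma_i\le C\omega\Lambda\le C\sum_{J_0}\tau_i$.

*The case $n<100d$.* If $U^2\ge ds_d$, then $J_0$ is empty. Take a design whose $c_j$ are parallel to the coordinate axes, and use the block argument with $q=1$; again $k\le6q$. Otherwise $d^2\le n<100d$, so $d<100$ and $t_i\le100\tau_i$ by (3). Then (7) suffices. □

### A.4 Proof of Remark 2.1

After a linear change of parameter, the rows are standard Gaussian. With the stated probability, the following three properties hold:

- The singular values of $\mathbf W$ lie in $[\sqrt n/2,2\sqrt n]$.
- Every row satisfies $|w_j|\le3\sqrt d$.
- For all $\theta$, $\max_j|w_j^\top\theta|\ge c_0\sqrt k\,|\theta|$, where $k=\log(en/d)$.

The first two are standard Gaussian concentration bounds. The third is Gluskin's (1989) theorem on Gaussian polytopes; see also Litvak et al. (2005).

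It follows that $\max_j|c_j^\top y|/|c_j|\ge c_0\sqrt{k/d}\,|y|/12$ for all $y$. By (6), $|b|\le C\omega\sqrt{d/k}$ on the support of the prior. As $H$ contains all coordinates, the gain is at most $2\mathbb E\,\psi^\top b\le C\omega d\sqrt{t_1/k}$. By (7), it is also at most $Cdt_1$. All $t_i$ are equal, so (8) completes the proof. □

### A.5 Proofs of Proposition 2.1 and Corollary 2.1

*Part 1.* For the correction $TZ$, the minimum of (5) over $|\delta|\le U$ is
$$\sum_i(c^\top e_i)^2\big(2t_i-t_i^2(s_i+U^2)\big)\ge-U^2|c|^2.$$
In the stated example, substitute $t_i=1/(2s)$.

*Part 2.* Conditioning on $(\hat\beta_S,\hat\beta_T)$ preserves affinity. Bounded risk under common shifts then forces the form $\hat\beta_T+KZ+b_0$. Maximizing the squared bias over $\delta$ shows that safety implies
$$c_j^\top K(S+U^2I)K^\top c_j\le2c_j^\top Kc_j+\rho|c_j|^2.$$
Summing over $j$ and applying Cauchy–Schwarz gives $(\mathrm{tr}K)^2\le\mu(2\,\mathrm{tr}K+\rho d)$. Hence $\mathrm{tr}K\le2\mu+\sqrt{\rho d\mu}$, and the gain is at most $2\,\mathrm{tr}K$.

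*Part 3.* Safety follows from the triangle inequality in $L^2$. With $\eta=\hat\beta_T-\beta_T$, nonexpansiveness gives
$$|\eta+\Pi_\kappa(TZ)|\le|\eta+TZ|+\mathrm{dist}(-\eta,Q_\kappa).$$
Take $L^2$ norms and apply Lemma A.1.

*The corollary.* For $U\ge1$ we have $B\ge\max\{U^2/\nu,\,1-1/\nu\}\ge1/2$. The first claim follows from part 1, or from part 3 with $\kappa^2=C\log(en)$. The second follows from Theorem 2.2, because
$$\Psi_\rho(k)\le d\sqrt{(1+\rho)(U^{-2}+k^{-1})}\qquad\text{and}\qquad\log(en/d)\ge\tfrac12\log(en).\qquad\square$$

### A.6 Proof of Theorem 3.1

Use Lemma A.2 and the prior of Section A.1. Let $c=c_j/|c_j|$ and $\vartheta^2=c^\top Tc$. In view of (7), the first claim follows once we show
$$\mathbb E\Delta_c\le C\omega\vartheta\sqrt{\log(ed)}.$$
If $U\vartheta<2$, this follows from (7). So assume $U\vartheta\ge2$, and put $D=\lceil2\log_2(U\vartheta)\rceil$. Then $D\le U^2\vartheta^2$ and $D\le1+\log_2d$.

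Write $c=c_H+c'$. Integration by parts and (6) give $\mathbb E\,c^\top\partial_{c_H}b\le4\pi\omega\vartheta$.

For the derivative along $c'$, fix $\delta$ in the support of the prior and put
$$\phi(x)=c^\top b(\delta+xc'),\qquad V=\mathbb E_\delta(c^\top g)^2,\qquad\varsigma^2=c'^\top S^{-1}c'\le2\vartheta^2.$$
Expanding the Gaussian likelihood ratio in Hermite polynomials gives
$$\phi(x)=\sum_{p\ge0}h_p\frac{(\varsigma x)^p}{\sqrt{p!}},\qquad\sum_ph_p^2\le V.$$
Let $x_0=\sqrt D/(4\vartheta)\le U/4$. On $[-x_0,x_0]$ we have $|\delta+xc'|\le U/2$, so $|\phi|\le\omega$. On this interval, the terms of degree above $D$ contribute at most
$$\Big(V\sum_{p>D}\frac{(D/8)^p}{p!}\Big)^{1/2}\le2^{-D/2}\sqrt V.$$
Bernstein's inequality bounds the derivative at $0$ of a polynomial of degree $D$ by $D/x_0$ times its supremum on $[-x_0,x_0]$. Hence $|\phi'(0)|\le4\vartheta\sqrt D\,(\omega+2^{-D/2}\sqrt V)$, and
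$$2\phi'(0)-V\le8\omega\vartheta\sqrt D+16\vartheta^2D\,2^{-D}\le12\,\omega\vartheta\sqrt D.$$
Averaging over $\delta$ and using (5) proves the first claim.

For an axis-parallel design, the bound equals $C\sum_i\min\{t_i,\omega\sqrt{t_i\log(ed)}\}$. By (8), this is at most $C\sqrt{k\log(ed)}\,\Psi_\rho(k)$. For a general design, use $c_j^\top Tc_j\le t_1|c_j|^2$, $\sum_j|c_j|^2=d$ and $t_1\le(s_d/s_1)t_i$ to reduce to the same sum. □

### A.7 Proof of Theorem 3.2

Constants in this proof may depend on $s$, $\alpha$ and $\varepsilon$.

*Attainability.* Let $a=\min\{1,\sqrt\alpha\}/s$ and $g=\Pi_{\sqrt\rho}(aZ)$. This map is monotone and takes values in $Q_{\sqrt\rho}$, so the estimator is $\rho$-safe by (5).

Put $\xi=Z-\delta$. Since $\rho/(a^2s)\ge2\log n$, nonexpansiveness and Lemma A.1 give
$$\mathbb E|g-a\xi|^2\le2a^2(U^2+8s)=o(d).$$
Uniformly over designs and over $\delta$, the total improvement is therefore
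$$\tfrac2s\,\mathbb E\,\xi^\top g-\mathbb E|g|^2=d(2a-a^2s)+o(d),$$
which is the claimed value.

*A codebook.* Fix $\varepsilon\in(0,1)$, and put
$$\gamma=2(1-\varepsilon)\frac{\log n}d\to0,\qquad\gamma'=\frac\gamma{1+\gamma},\qquad h=\frac\varepsilon4.$$
Draw $N=n-d$ independent vectors $\zeta^j\sim\mathcal N(0,\gamma sI)$. Let $p_\zeta$ be the $\mathcal N(\zeta,sI)$ density, let $p=\mathbb Ep_\zeta$, and put
$$u(z)=\frac1N\sum_j(\zeta^j-\gamma'z)\,p_{\zeta^j}(z).$$
For each $z$, the summands have mean zero. When $\zeta\sim\mathcal N(0,\gamma sI)$ and $Z\sim p_\zeta$, a Gaussian integral gives
$$\mathbb E\big(p_\zeta(Z)/p(Z)\big)^{2h}=(1+\gamma)^{hd}(1-4h^2\gamma')^{-d/2}\le n^{2h(1-\varepsilon^2)}.$$

For independent centered real variables, $\mathbb E|\sum X_j|^{1+h}\le2\sum\mathbb E|X_j|^{1+h}$ (von Bahr and Esseen, 1965). Combining this with Jensen's inequality and Cauchy–Schwarz, for each coordinate $i$,
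$$\mathbb E\int|u_i|\le\Big(2N^{-h}\,\mathbb E\big[|\zeta_i-\gamma'Z_i|^{1+h}\big(p_\zeta(Z)/p(Z)\big)^h\big]\Big)^{1/(1+h)}\le Cn^{-h\varepsilon^2/2}.$$

Let $\delta$ be uniform on the codebook, and put $\varphi(Z)=\mathbb E[\delta\mid Z]-\gamma'Z$, computed for the given codebook. Averaged over codebooks, $\mathbb E|\varphi_i|=\mathbb E\int|u_i|$ and $\mathbb E|\varphi_i|^3\le C$. By Cauchy–Schwarz and $\log d=o(\log n)$,
$$\mathbb E|\varphi|^2\le Cd\,n^{-h\varepsilon^2/4}=o(d^{-2}).$$
Since $\log n=o(d)$, Gaussian concentration and Markov's inequality let us fix a codebook with
$$\mathbb E|\varphi|^2\le d^{-2},\qquad\max_j|\zeta^j|^2\le(1+o(1))\gamma sd\le U^2/4.$$
Include its vectors among the design directions.

*The converse.* Apply Lemma A.2, and let $x=(1-\sqrt\alpha)_+$. Define
$$y=\mathbb E\Big[\frac{Z-\delta}s-\frac{x\delta}{\gamma s}\,\Big|\,Z\Big]=\frac{(1-x)Z}{s(1+\gamma)}-\frac{1+x/\gamma}s\,\varphi.$$
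As $1/\gamma\le d$ eventually, $\mathbb E|y|^2=(1-x)^2d/s+o(d)$. The total improvement, averaged over the codebook prior, is
$$\frac{2x}{\gamma s}\,\mathbb E\,\delta^\top b(\delta)+\mathbb E\big[2y^\top g-|g|^2\big].$$
By (6) and $\omega=(1+o(1))\sqrt\rho$, this is at most
$$\frac{2x\omega}{\gamma s}\max_j|\zeta^j|+\mathbb E|y|^2\le\frac ds\Big(2x\sqrt{\frac\alpha{1-\varepsilon}}+(1-x)^2+o(1)\Big).$$
Let $d\to\infty$ and then $\varepsilon\to0$. The bracket tends to $1-(1-\sqrt\alpha)_+^2$. □
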